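\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,float,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\hd}{\hat d}
\newcommand{\he}{\hat e}

\title{Simpler Parallel and Streaming Algorithms for\\ Directed Densest Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitrovi\'c, Pan, Qaempanah, and Raeisi proved that the directed densest subgraph can be $(2+\eps)$-approximated in $\tO(\sqrt{\log n})$ rounds of Massively Parallel Computation (MPC), with $O(n^\delta)$ words per machine and $O(n^{1+\delta}+m)$ words in total. We give a simpler proof. Every vertex samples the same number of neighbors and estimates its degree with an \emph{additive} error, and progress is measured by counting \emph{edges}. The errors then sum to a small fraction of the edge count, so convergence follows from a one-line recurrence. The proof needs no frozen vertices, no side-dependent stopping rules, and no case analysis. We also give a short proof of the second theorem of that paper, a deterministic single-pass $O(\log n)$-approximation in semi-streaming.
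\end{abstract}

\section{Introduction}

The directed densest subgraph (DS) problem, introduced by Kannan and Vinay~\cite{KV99}, is to maximize $|E(S,T)|/\sqrt{|S||T|}$ over pairs of vertex sets of a directed graph. Here $E(S,T)$ consists of the edges with tail in $S$ and head in $T$. The problem is a standard tool for finding communities in networks. It is solvable in polynomial time~\cite{Cha00}, and much recent work concerns graphs too large for one machine.

In MPC with sublinear memory per machine, \cite{BGM14} gave a $(1+\eps)$-approximation in $O(\log n)$ rounds, and \cite{GLM19} reduced this to $\tO(\sqrt{\log n})$ rounds for undirected graphs. The main theorem of Mitrovi\'c, Pan, Qaempanah, and Raeisi~\cite{MPQR25} reaches the latter bound for directed graphs, with approximation $2+\eps$. Two later papers address neighboring questions. For undirected graphs, \cite{MPS26} builds on \cite{GG25,MPQR25} to obtain a $(4+\eps)$-approximation in $\tO(\log^{1/3}n)$ rounds. For directed graphs and near-linear memory per machine, \cite{MP26} obtains a $(1+\eps)$-approximation in $O(1)$ rounds.

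In semi-streaming, \cite{BKV12} gave a $(2+\eps)$-approximation in $O(\log n)$ passes. A single pass suffices for a deterministic $O(\log n)$-approximation~\cite{MPQR25} and for a randomized $(1+\eps)$-approximation~\cite{MP26}.

The only proof we know of the directed sublinear MPC theorem is the original one. Most of its effort goes into the interaction between two things: vertices of high degree, which it freezes, and the changing ratio $|S|/|T|$. \emph{Can the theorem be proved without keeping track of either?}

\subsection{Our contributions}

We show that it can. Table~\ref{tab} compares the two proofs.

\begin{table}[t]
\centering\small
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
 & \cite{MPQR25} & This paper\\
\midrule
High degrees & Frozen vertices and edges; an extra exit if many vertices are frozen & No special treatment\\
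Sampling & Two rates for each guess & One sample size for all vertices and guesses\\
Concentration & Chernoff bounds in three ranges & Hoeffding's inequality, once\\
Stopping & One rule per side, corrected for frozen vertices & A fixed number of iterations; keep the best set\\
Progress & $|S|$ or $|T|$ shrinks, by cases on $|S|/|T|$ & The edge set shrinks, by~\eqref{eq:rec}\\
\bottomrule
\end{tabularx}
\caption{The ingredients of the two proofs of Result~\ref{res:mpc}.}
\label{tab}
\end{table}

\begin{result}[Theorem~\ref{thm:mpc} rephrased]\label{res:mpc}
Fix $\eps,\delta\in(0,1)$. With probability at least $1-1/n$, a $(2+\eps)$-approximate directed DS can be found in $O(\sqrt{\log n}\,\log\log n)$ MPC rounds, using $O(n^\delta)$ words per machine and $O(n^{1+\delta}+m)$ words in total.
\end{result}

This is \cite[Theorem 4.3]{MPQR25} at full strength. In particular, the total memory has no logarithmic factor on $m$, because all guesses of the parameters share one copy of the edges. The only results we use without proof are Hoeffding's inequality and constant-round sorting and prefix sums.

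\begin{result}[Theorem~\ref{thm:stream} rephrased]
An $O(\log n)$-approximate directed DS can be found deterministically in one pass over the edges, using $O(n\log^2 n)$ words.
\end{result}

This is \cite[Theorem 5.2]{MPQR25}. It follows from the same two elementary lemmas and a counting argument.

\section{Preliminaries}\label{sec:prelim}

\textbf{Bipartite representation.}
Split each vertex into a copy in $V_1$, which takes its outgoing edges, and a copy in $V_2$, which takes its incoming edges. This gives a simple bipartite graph on $V=V_1\cup V_2$ with edge set $E$. Let $n=|V|$ and $m=|E|\ge1$.

\medskip\noindent\textbf{Notation.}
For $F\subseteq E$ and $U\subseteq V$, let $F(U)$ be the set of edges of $F$ with both endpoints in $U$. Let $d_F(v,U)$ be the number of edges of $F$ joining $v$ to $U$, and let $d_F(v)=d_F(v,V)$. Logarithms without a subscript are binary. As in \cite{MPQR25}, $\eps,\delta\in(0,1)$ are constants and $n$ is sufficiently large in terms of them; smaller inputs fit on one machine. We write $q=1+\eps$.

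\medskip\noindent\textbf{Directed densest subgraph.}
We identify a pair $S\subseteq V_1$, $T\subseteq V_2$ with $U=S\cup T$, and set
\[
\sigma(U)=\sqrt{|S||T|},\qquad \rho(U)=|E(U)|/\sigma(U),
\]
with $\rho(U)=0$ if $\sigma(U)=0$. Fix a set $U^*=S^*\cup T^*$ of maximum density $\rho^*$, and let $z^*=\sqrt{|S^*|/|T^*|}$. Note that $1\le\rho^*\le n/2$. A set $U$ is an $\alpha$-approximation if $\rho(U)\ge\rho^*/\alpha$.

\medskip\noindent\textbf{Massively Parallel Computation.}
The input is spread over machines that hold $O(n^\delta)$ words of $\Theta(\log n)$ bits each. In one round, a machine computes locally and then sends and receives $O(n^\delta)$ words. An array of $N=n^{O(1)}$ items of $O(1)$ words can be sorted, and its prefix sums under an associative operation can be computed, deterministically in $O(1)$ rounds and $O(N+n^\delta)$ total memory~\cite{Goo99,GSZ11}. Within the same bounds we can sum items grouped by a key. We can also answer $N$ \emph{lookups} into a table of $N$ words: sort the requests together with the table, and copy each entry to the requests that follow it by a prefix operation.

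\medskip\noindent\textbf{Semi-streaming.}
The edges arrive one by one in arbitrary order, and the algorithm may store $n\log^{O(1)}n$ words.

\medskip\noindent\textbf{Hoeffding's inequality~\cite{Hoe63}.}
The average of $r$ independent $\{0,1\}$-valued random variables differs from its expectation by more than $\eta$ with probability at most $2\exp(-2r\eta^2)$.

\section{The base algorithm}\label{sec:base}

A \emph{guess} is a pair $(D,z)$ of positive numbers, meant to approximate $(\rho^*,z^*)$. Following \cite{MPQR25}, it assigns to each vertex the threshold
\[
w(v)=\frac{D}{2z}\quad(v\in V_1),\qquad w(v)=\frac{Dz}{2}\quad(v\in V_2).
\]
We also regard thresholds as weights, and write $w(U)=\sum_{v\in U}w(v)$. The next two lemmas contain all that the MPC analysis needs to know about the two sides.

\begin{lemma}[Degrees in the optimum]\label{lem:deg}
We have $d_E(v,U^*)\ge\rho^*/(2z^*)$ for $v\in S^*$, and $d_E(v,U^*)\ge\rho^*z^*/2$ for $v\in T^*$. Hence, if $D\le\rho^*/q$ and $z^*\le z\le qz^*$, then $d_E(v,U^*)\ge w(v)$ for all $v\in U^*$.
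\end{lemma}
\begin{proof}
Let $v\in S^*$. The set $U^*\setminus\{v\}$ has density at most $\rho^*$, so
\[
|E(U^*)|-d_E(v,U^*)\le|E(U^*)|\sqrt{1-\frac1{|S^*|}}\le|E(U^*)|\Bigl(1-\frac1{2|S^*|}\Bigr).
\]
Thus $d_E(v,U^*)\ge|E(U^*)|/(2|S^*|)=\rho^*/(2z^*)$. The bound for $T^*$ is symmetric.
\end{proof}

\begin{lemma}[Weight bounds size]\label{lem:amgm}
For every guess and every $U\subseteq V$, we have $w(U)\ge D\,\sigma(U)$.
\end{lemma}
\begin{proof}
By the AM--GM inequality, $w(U)=\frac D2\bigl(|S|/z+z|T|\bigr)\ge D\sqrt{|S||T|}$.
\end{proof}

The base algorithm is plain peeling: $U_0=V$ and $U_{i+1}=\{v\in U_i: d_E(v,U_i)\ge w(v)\}$. Summing over the survivors gives $w(U_{i+1})\le2|E(U_i)|$. By Lemma~\ref{lem:amgm},
\begin{equation}\label{eq:base}
|E(U_{i+1})|=\rho(U_{i+1})\,\sigma(U_{i+1})\le\frac{2\rho(U_{i+1})}{D}\,|E(U_i)|.
\end{equation}
So an iteration either produces a set of density above $D/(2q)$ or divides the number of edges by at least $q$. Section~\ref{sec:mpc} repeats this computation with estimated degrees.

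\subsection{Comparison to prior work}

Peeling many vertices at once comes from \cite{BKV12}. The fixed thresholds, and Lemma~\ref{lem:deg} with its proof, are taken from \cite{MPQR25}; related degree bounds appear in \cite{KS09,MFC20}. Linearizing $\sqrt{|S||T|}$ as in Lemma~\ref{lem:amgm} goes back to \cite{Cha00}, and it underlies the reduction to vertex-weighted graphs in \cite{SW20}. It is also used in \cite{MP26}, which shows that the first peeling iteration either yields a dense subgraph or reduces the number of edges. Compressing $\Theta(\sqrt{\log n})$ iterations by sampling and graph exponentiation~\cite{LW10} is due to \cite{GU19,Ona18}, and was applied to dense subgraphs in \cite{GLM19,MPQR25,MPS26}.

What we add is the use of~\eqref{eq:base} as the only measure of progress, and the observation that it tolerates additive errors in the degrees.

\section{$\tO(\sqrt{\log n})$ MPC rounds with sublinear memory}\label{sec:mpc}

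\subsection{Our approach}

The algorithm works in phases on a shrinking edge set $F$. In a phase it performs about $t=\Theta(\sqrt{\log n})$ peeling iterations, in each of which a vertex inspects only $r=2^{O(t)}$ random neighbors. The fate of a vertex then depends on $2^{O(t^2)}$ others, and these fit on one machine.

The sample determines the current degree of $v$ up to an error of $\eta\,d_F(v)$, where $\eta=2^{-t}$. For a vertex of high degree this error may be far larger than the threshold, but it does no harm. We shift every estimate upward, so that no vertex is peeled by mistake. The derivation of~\eqref{eq:base} uses only the \emph{sum} of the degrees, and the errors sum to $O(\eta|F|)$.

Let $t$ be the largest power of two with $t\le\frac14\sqrt{\delta\log n}$, and set
\[
\eta=2^{-t},\qquad r=8^t,\qquad P=\lceil 4(\log_q n)/t\rceil .
\]
Let $\Gamma$ be the set of integer powers of $q$ in $[1/n,4n]$, so $|\Gamma|=O(\log n)$. Algorithm~\ref{alg:mpc} maintains the best set $X$ seen so far and a lower bound $\lambda$ on its density.

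\begin{algorithm}[H]
\caption{Peeling with sampled neighbors}\label{alg:mpc}
Let $F=E$, let $X$ consist of the endpoints of some edge, and let $\lambda=1$. Perform the following phase $P$ times, or until $F=\emptyset$. Then return $X$.
\begin{enumerate}
\item \textbf{Sample.} Let $U_0=\{v:d_F(v)>0\}$. Each $v\in U_0$ draws lists $L_0(v),\dots,L_t(v)$ of $r$ entries each. Every entry is an independent, uniformly random neighbor of $v$ in $F$.

\item \textbf{Peel.} For each guess $(D,z)\in\Gamma^2$ and for $i=0,\dots,t$, do the following. For $v\in U_i$, let $p_i(v)$ be the fraction of the entries of $L_i(v)$ that lie in $U_i$. Set
\[
\hd_i(v)=(p_i(v)+\eta)\,d_F(v),\qquad
\he_i=\frac12\sum_{v\in U_i}\hd_i(v),\qquad
U_{i+1}=\{v\in U_i:\hd_i(v)\ge w(v)\}.
\]

\item \textbf{Record.} Go through all guesses and all $i\le t$. Whenever $\he_i>\lambda\,\sigma(U_i)+2\eta|F|$, set $X\gets U_i$ and raise $\lambda$ until equality holds.

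\item \textbf{Prune.} Let $D$ be the least element of $\Gamma$ with $D\ge2q\lambda$ (if there is none, return $X$). Keep an edge in $F$ exactly when, for some $z\in\Gamma$, both its endpoints lie in the set $U_t$ of the guess $(D,z)$.
\end{enumerate}
\end{algorithm}

Step 3 is well defined: if $\sigma(U_i)=0$, then $U_i$ lies in one side, so $p_i(v)=0$ on $U_i$ and $\he_i\le\eta|F|$.

\subsection{Analysis of Algorithm~\ref{alg:mpc}}

\begin{lemma}[Accuracy]\label{lem:acc}
With probability at least $1-1/n$, every estimate computed by Algorithm~\ref{alg:mpc} satisfies
\begin{equation}\label{eq:acc}
d_F(v,U_i)\le\hd_i(v)\le d_F(v,U_i)+2\eta\,d_F(v).
\end{equation}
\end{lemma}
\begin{proof}
Fix a phase, a guess, and $i$. Condition on the earlier phases and on all lists of index less than $i$. This fixes $F$ and $U_i$. For $v\in U_i$, the value $p_i(v)$ is then an average of $r$ independent indicators with mean $d_F(v,U_i)/d_F(v)$. By Hoeffding's inequality, \eqref{eq:acc} fails with probability at most $2\exp(-2^{t+1})\le n^{-3}$. Take a union bound over the $P|\Gamma|^2(t+1)n=O(n\log^3n)$ choices of phase, guess, $i$, and $v$.
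\end{proof}

Assume from now on that \eqref{eq:acc} always holds. Summing it over $v\in U_i$ gives
\begin{equation}\label{eq:edges}
|F(U_i)|\le\he_i\le|F(U_i)|+2\eta|F|.
\end{equation}
By the upper bound, Step 3 maintains $\lambda\le\rho(X)$. In particular $1\le\lambda\le n/2$, so the value $D$ in Step 4 exists and satisfies $2q\lambda\le D<2q^2\lambda$.

\begin{lemma}[Progress]\label{lem:prog}
Every phase divides $|F|$ by at least $q^{t/2}$.
\end{lemma}
\begin{proof}
Take $\lambda$ and $D$ as in Step 4, fix $z\in\Gamma$, and let $F$ be the edge set before pruning. The peeling rule gives $w(U_{i+1})\le2\he_i$. Hence, by Step 3 and Lemma~\ref{lem:amgm}, for all $i<t$,
\begin{equation}\label{eq:rec}
\he_{i+1}-2\eta|F|\;\le\;\lambda\,\sigma(U_{i+1})\;\le\;\frac{\lambda}{D}\,w(U_{i+1})\;\le\;\frac{\he_i}{q}.
\end{equation}
Since $\he_0=(1+\eta)|F|\le2|F|$ and $\eta\le q^{-t}$, it follows that $|F(U_t)|\le\he_t\le2(t+1)q^{-t}|F|$. Now sum over $z\in\Gamma$. The factor $2(t+1)|\Gamma|=O(\log^{3/2}n)$ is at most $q^{t/2}$ for large $n$.
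\end{proof}

\begin{theorem}\label{thm:mpc}
With probability at least $1-1/n$, Algorithm~\ref{alg:mpc} returns a $2(1+\eps)^3$-approximate directed DS. It can be implemented in $O(\sqrt{\log n}\,\log\log n)$ MPC rounds, with $O(n^\delta)$ words per machine and $O(n^{1+\delta}+m)$ words in total.
\end{theorem}
\begin{proof}
\textbf{Approximation.}
By Lemma~\ref{lem:prog}, $F$ ends up empty, because $q^{Pt/2}\ge n^2>m$. Consider the first phase that discards an edge of $E(U^*)$, and take $\lambda$ and $D$ from its Step 4.

Suppose that $D\le\rho^*/q$, and choose $z\in\Gamma$ with $z^*\le z\le qz^*$. The phase begins with $E(U^*)\subseteq F$, so Lemma~\ref{lem:deg} gives $d_F(v,U^*)\ge w(v)>0$ for all $v\in U^*$. Thus $U^*\subseteq U_0$, and by the lower bound in~\eqref{eq:acc}, $U^*\subseteq U_i$ implies $U^*\subseteq U_{i+1}$. So the phase keeps all of $E(U^*)$, a contradiction.

Therefore $\rho^*/q<D<2q^2\lambda$. Since $\lambda$ never decreases, the output has density greater than $\rho^*/(2q^3)$.

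\medskip\noindent\textbf{Memory and round complexity.}
We implement a phase with the primitives of Section~\ref{sec:prelim}. Guesses are stored as exponents, and degree estimates are multiples of $1/r$, so each takes $O(1)$ words.

\emph{Sample.} Sort $F$ into adjacency arrays and compute the degrees. Each list entry is then one lookup at a random position.

\emph{Peel.} The \emph{label} of $v\in U_0$ consists of its name, side, degree, and lists. The lists have $(t+1)r<16^t$ entries in all. Let $B_j(v)$ be the set of labels of the vertices reachable from $v$ by following at most $j$ list entries, so that $|B_j(v)|\le16^{tj}$. Look up $B_1(v)$, and then obtain $B_t(v)$ by $\log t$ doubling steps
\[
B_{2j}(v)=\bigcup_{u\in B_j(v)}B_j(u).
\]
In one step a vertex looks up at most $16^{t^2}$ labels, counting repetitions. These occupy $O(16^{t^2+t})=O(2^{8t^2})=O(n^{\delta/2})$ words. So each step takes $O(1)$ rounds and $O(n^{1+\delta/2})$ total memory, and $B_t(v)$ fits on one machine.

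For every guess, $B_i(v)$ determines whether $v\in U_i$ and, if so, the value $\hd_i(v)$ and whether $v\in U_{i+1}$. This holds for $i=0$ because $p_0(v)=1$. It follows for larger $i$ by induction, because $B_i(v)$ contains $B_{i-1}(u)$ for $u=v$ and for every $u\in L_i(v)$. Hence the machine holding $B_t(v)$ finds these values for all guesses and all $i\le t$ without communication.

\emph{Record.} The numbers $\he_i$, $|U_i\cap V_1|$, and $|U_i\cap V_2|$ are $O(t|\Gamma|^2)=O(\log^3n)$ sums over the vertices. One machine receives them, performs Step 3, and selects $D$. Each vertex looks up $D$ and which set, if any, became $X$.

\emph{Prune.} Each vertex forms a string of $|\Gamma|$ bits, whose $z$-th bit says whether the vertex lies in $U_t$ for the guess $(D,z)$. This string occupies $O(1)$ words. Each edge looks up the strings of its endpoints and stays if they have a $1$ in a common position. This takes $O(m+n)$ memory.

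A phase thus takes $O(\log t)$ rounds and $O(m+n^{1+\delta/2})$ total memory, and there are at most $P=O(\sqrt{\log n})$ phases.
\end{proof}

Since $2(1+\eps)^3\le2+14\eps$, replacing $\eps$ by $\eps/14$ gives Result~\ref{res:mpc}.

\section{A single-pass semi-streaming algorithm}\label{sec:stream}

\subsection{Our approach}

As in \cite{MPQR25}, vertices climb through levels, and an edge helps its lower endpoint to climb. We phrase this as greedy online load balancing, and use the level-set argument familiar from that problem~\cite{ANR95}. Each edge is split into $2\ell$ tokens, where $\ell=\lceil2\log n\rceil$. This allows integer thresholds, and it lets a vertex of small degree, such as a leaf of a star, climb many levels on one edge.

\begin{algorithm}[H]
\caption{Greedy load balancing}\label{alg:stream}
Run the following in parallel for all powers of two $a,b\in[1,n]$, with $w=a$ on $V_1$ and $w=b$ on $V_2$. These are the thresholds of the guess $D=2\sqrt{ab}$, $z=\sqrt{b/a}$.
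\begin{enumerate}
\item Keep for each vertex a token count $c(v)$, initially $0$. The \emph{load} of $v$ is $c(v)/w(v)$.
\item An arriving edge hands out $2\ell$ tokens one at a time. Each goes to the endpoint whose current load is smaller, with ties going to $V_1$.
\item At the end, let $U_i$ be the set of vertices with load at least $i$. For $0\le i<\ell$, call $U_i$ a \emph{candidate} if $w(U_{i+1})\ge w(U_i)/2>0$.
\end{enumerate}
Return a candidate for which $ab$ is largest.
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:stream}}

\begin{theorem}\label{thm:stream}
Algorithm~\ref{alg:stream} is deterministic, makes one pass, uses $O(n\log^2n)$ words, and returns a $4\lceil2\log n\rceil$-approximate directed DS.
\end{theorem}
\begin{proof}
\textbf{Memory.} Each of the $O(\log^2n)$ runs stores $n$ counters of value at most $2\ell n$.

\medskip\noindent\textbf{Approximation.}
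A vertex $v\in U_{i+1}$ received exactly $w(v)$ tokens at moments when its load was in $[i,i+1)$. Each came from an edge whose other endpoint also had load at least $i$, and hence from $E(U_i)$. By Lemma~\ref{lem:amgm}, a candidate therefore satisfies
\[
2\ell\,|E(U_i)|\ge w(U_{i+1})\ge w(U_i)/2\ge\sqrt{ab}\;\sigma(U_i).
\]
It spans an edge because $w(U_i)>0$, and its density is at least $\sqrt{ab}/(2\ell)$.

It remains to find a candidate with $\sqrt{ab}\ge\rho^*/2$. By Lemma~\ref{lem:deg}, every vertex of $U^*$ has a neighbor in $U^*$, so $|E(U^*)|/|S^*|$ and $|E(U^*)|/|T^*|$ lie in $[1,n]$. Round them down to powers of two $a$ and $b$. Then $\sqrt{ab}\ge\rho^*/2$ and $w(U^*)\le2|E(U^*)|$. In this run, $U^*$ receives at least $2\ell|E(U^*)|\ge\ell\,w(U^*)$ tokens, so some vertex has load at least $\ell$. Thus $w(U_\ell)\ge1$, while $w(U_0)\le n^2\le2^\ell$. The weight cannot fall by more than half at each of the $\ell$ levels, so this run has a candidate.
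\end{proof}

\section{Conclusion and future work}

When peeling is analyzed by counting edges, only the total error of the degree estimates matters, provided that no degree is underestimated. One sampling rule then serves all vertices and all guesses. The factor $2$ in Theorem~\ref{thm:mpc} arises because an edge is counted at both endpoints in $w(U_{i+1})\le2\he_i$. Our argument does not settle the questions of \cite{MPQR25} on improving this factor to $1+\eps$, or on reducing the number of rounds, for directed graphs with sublinear memory. It would be interesting to know whether additive estimates also simplify the faster undirected algorithms of \cite{MPS26}.

\end{document}
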